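# Limits of Streaming Low-tubal-rank Approximation for Sparse Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Frequent Directions (t-FD) reads an $n_1\times n_2\times\rho$ tensor slice by slice and finds a near-optimal tubal-rank-$k$ subspace using $O(kn_2\rho/\varepsilon)$ words. This paper asks how much of that memory can be saved when the slices are sparse. The factor $n_2$ can be removed, but the factor $\rho$ essentially cannot. For every $\delta>0$, any randomized one-pass algorithm needs $\Omega(k\rho^{1-\delta})$ bits, even if each slice has only $(\log\rho)^{O(1/\delta)}$ nonzero entries and the approximation ratio may be as large as $\rho$. The proof rests on a multiscale Behrend-type construction of almost linearly many frequencies, each separated from the others by a sparse filter. Conversely, for slices with $s$ nonzero entries, a sampling algorithm uses $\tilde O(sk\rho^{1-1/s}/\varepsilon^2)$ words. Constant sparsity therefore allows sublinear memory, although six nonzero entries per slice already rule out polylogarithmic memory.

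## I. Introduction

Many multi-dimensional data sets record events by place and time, and almost all of their entries vanish. The tensor singular value decomposition (t-SVD) [1] approximates such data by applying a Fourier transform along the tubes and truncating the matrix obtained at each frequency. When the tensor does not fit in memory, this has to be done from a sketch.

Yi, Wang, Wang and Wang [2] proposed t-FD for this purpose. It makes one pass over the horizontal slices and achieves a relative projection error bound. Its sketch is dense, however, and its size is proportional to the tube length $\rho$ however sparse the input is. One of the tensors tested in [2], the Uber data, has only 0.038% nonzero entries.

There are two reasons to expect a large saving on sparse inputs. For matrices, it suffices to retain $\tilde O(k/\varepsilon^2)$ sparse rows [3]. For sparse tensors, additive error needs a number of slices independent of $\rho$ (Section IV-E). We show that relative error for tensors behaves differently. The contributions are as follows.

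- We prove that $\Omega(k\rho^{1-\delta})$ bits are necessary for polylogarithmically sparse slices. Thus the exponent of $\rho$ in the memory of t-FD is optimal on such inputs, already for $k=1$ and $n_2=2$.
- We give a one-pass algorithm whose sketch size is independent of $n_2$. It matches the lower bound up to a factor $\rho^{o(1)}$ whenever $(\log\rho)^{\omega(1)}\le s\le\rho^{o(1)}$.
- For constant $s\ge6$, we show that the optimal memory is sublinear but not polylogarithmic in $\rho$. We also bound it on both sides by an extremal quantity for scalar filters.

## II. Related work

### A. Streaming low-rank approximation

Frequent Directions (FD) is due to Liberty [4] and was analyzed further in [5]. For matrices with $n_2$ columns, $\Omega(kn_2/\varepsilon)$ bits are necessary [5], [6]. One can place hard matrices in different Fourier slices, but the resulting horizontal slices are dense. We know of no earlier lower bound for sparse slices that grows polynomially with $\rho$.

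Our algorithm combines the ridge leverage sampling of Cohen, Musco and Musco [3] with merge-and-reduce [7]. A direct treatment of all frequencies gives a total sampling score of at most $2k\rho$. We improve this using the universal sets of Alon, Bukh and Sudakov [8]. The link between ridge scores and expected Gaussian projections, used in that step, appears in a different form in [9].

### B. Sparsification and locally decodable codes

Basu, Kothari, Liu and Meka [10] characterize the sparsifiability of sums of positive semidefinite matrices by a connectivity threshold, and obtain polylogarithmic sparsifiers for Cayley graphs. Our isolation number is a version of their parameter for sparse convolution filters. Property 1 and its use in summing scores follow their argument.

Separating one character from many others by a sparse polynomial is the decoding principle of matching vector codes [11]–[13]. Our six-term filters adapt Efremenko's use [12] of Grolmusz's set systems [14]. The exponent $1-1/s$ parallels the Katz–Trevisan bound [15].

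Lattice points on a sphere were used by Behrend [16], and for matching vectors in [13]. With one inner product per point, that construction gives only about $\sqrt\rho$ frequencies, because the modulus must exceed the square of the coordinate range. Lemma 5 reaches $\rho^{1-\delta}$ by using nested spheres and one coarse test per digit.

## III. Notations and preliminaries

Logarithms are to base 2, $|x|$ is the Euclidean norm, and $\|\theta\|_{\mathbb T}$ is the distance from $\theta$ to $\mathbb Z$. Tube positions and frequencies lie in $\mathbb Z_\rho$, with $\rho\ge3$. For a tube $\psi$ and a tensor $\mathcal A\in\mathbb R^{n_1\times n_2\times\rho}$ with frontal slices $A^{(t)}$, write
$$\hat\psi(f)=\sum_t\psi(t)e^{-2\pi\mathrm ift/\rho},\qquad \hat A_f=\sum_tA^{(t)}e^{-2\pi\mathrm ift/\rho}.$$

For $1\le k<n_2$ and a family $P=(P_f)$ of rank-$k$ orthogonal projectors on $\mathbb C^{n_2}$, put
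$$\operatorname{cost}(\mathcal A,P)=\sum_f\|\hat A_f(I-P_f)\|_F^2,\qquad \operatorname{opt}(\mathcal A)=\min_P\operatorname{cost}(\mathcal A,P).$$
If $\mathcal V\in\mathbb R^{n_2\times k\times\rho}$ is partially orthogonal and $P_f=\hat V_f\hat V_f^*$, then Parseval's identity gives
$$\operatorname{cost}(\mathcal A,P)=\rho\|\mathcal A-\mathcal A*\mathcal V*\mathcal V^T\|_F^2,\qquad \operatorname{opt}(\mathcal A)=\rho\|\mathcal A-\mathcal A_k\|_F^2.$$
Here $*$ is the t-product and $\mathcal A_k$ is the truncated t-SVD. The ratio of these quantities is the projection error measured in [2].

**Definition 1 (Sparsity).** A tensor is *$s$-sparse* if each horizontal slice has at most $s$ nonzero entries.

**Definition 2 (Streaming approximation).** An *$\alpha$-approximation algorithm* reads the horizontal slices once. From its final state it outputs a family $P$ with $\operatorname{cost}(\mathcal A,P)\le\alpha\operatorname{opt}(\mathcal A)$, with probability at least $2/3$. Its memory is the state retained between slices.

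Lower bounds count bits and allow unlimited computation and free randomness. Upper bounds count words, each holding a real number or an index, as in [2], [5].

**Definition 3 (Isolating family).** Real tubes $\psi_1,\dots,\psi_n$ and frequencies $u_1,\dots,u_n$ form an *$\eta$-isolating family* if
$$\sum_{l\ne j}|\hat\psi_l(u_j)|^2<\eta\,|\hat\psi_j(u_j)|^2\qquad\text{for every }j.$$
The *isolation number* $\operatorname{iso}(\rho,s)$ is the largest size of a $1$-isolating family whose tubes have at most $s$ nonzero entries each. The frequencies of such a family are distinct, so $\operatorname{iso}(\rho,s)\le\rho$.

**Definition 4 (Ridge scores, [3]).** For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
$$\lambda=\frac1k\sum_{i>k}\sigma_i^2,\qquad \tau_j(A)=\big(A(A^*A+\lambda I)^+A^*\big)_{jj}.$$
These scores sum to at most $2k$.

**Lemma 1 ([3, Theorem 6]).** *Let $\varepsilon,\zeta\in(0,1)$, $\tilde\tau_j\ge\tau_j(A)$ and $\pi_j=\tilde\tau_j/\sum_l\tilde\tau_l$. Draw $\ell\ge C\varepsilon^{-2}\log(2k/\zeta)\sum_l\tilde\tau_l$ rows independently from $\pi$, scaling row $j$ by $(\ell\pi_j)^{-1/2}$, where $C$ is an absolute constant. With probability at least $1-\zeta$, the sample preserves $\|A(I-P)\|_F^2$ within a factor $1\pm\varepsilon$ for all rank-$k$ orthogonal projectors $P$.*

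The cited theorem is for real matrices. For complex $A$, apply it with rank $2k$ to the rows $a_j/\sqrt2$ and $\mathrm ia_j/\sqrt2$, viewed in $\mathbb R^{2n_2}$. Both rows have score $\tau_j(A)$, and they have equal residual norms under every complex projector.

**Lemma 2 ([8, Theorems 1.2 and 1.3]).** *The group $\mathbb Z_\rho$ has a subset of size $O(\rho^{1-1/s})$ that contains a translate of every set of at most $s$ elements. Every group of order $\rho$ has such a subset of size $O(\rho^{1-1/s}\log^{1/s}\rho)$. The implied constants are absolute.*

**Lemma 3 ([14]).** *For all large $h$, there are $\exp(\Omega((\log h)^2/\log\log h))$ subsets of an $h$-element set whose sizes are divisible by $6$ and whose pairwise intersection sizes are not.*

## IV. Memory bounds for sparse tensors

### A. Lower bounds

The main result is the following.

**Theorem 1 (Almost linear memory).** *Fix $\delta\in(0,1)$ and let $\rho\ge\rho_0(\delta)$. Let $k\ge1$, $n_2\ge k+1$ and $n_1\ge k(\rho+1)$. Every $\rho$-approximation algorithm for $(\log\rho)^{24/\delta}$-sparse tensors uses at least*
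$$k\rho^{1-\delta}/13\quad\text{bits}.$$
*This holds even if all entries are integers of magnitude at most $18\rho^{12}$.*

The hard tensors have entries of $O(\log\rho)$ bits. At logarithmic rank, bounded entries suffice.

**Theorem 2 (Bounded entries).** *Fix $\delta\in(0,1)$. For every large $\rho$ there are $k=O(\log\rho)$ and $n_1\le\rho^2$ such that every $(\rho/4)$-approximation algorithm for $(\log\rho)^{24/\delta}$-sparse tensors in $\{-2,-1,0,1\}^{n_1\times(k+1)\times\rho}$ uses at least $\rho^{1-\delta}/13$ bits.*

**Theorem 3 (Six entries per slice).** *Let $\rho$ be large, and let $k,n_1,n_2$ be as in Theorem 1. Every $(\log\rho)$-approximation algorithm for $6$-sparse tensors with integer entries of magnitude $\rho^{O(1)}$ uses at least*
$$k\exp\!\left(\Omega\!\left(\frac{(\log\log\rho)^2}{\log\log\log\rho}\right)\right)\quad\text{bits}.$$

### B. Algorithmic procedure

The following algorithm stores only rescaled input slices, so its sketch remains sparse.

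**Algorithm 1 (Slice sampling with block size $\ell$).**

1. Collect the nonzero incoming slices into blocks of $\ell$ slices, each of level $0$.
2. Whenever two full blocks have the same level, concatenate them into a tensor $\mathcal C$ and compute $\tilde\tau_j=\max_f\tau_j(\hat C_f)$.
3. Replace $\mathcal C$ by $\ell$ of its slices, sampled and rescaled as in Lemma 1. These form one block of the next level.
4. At the end, concatenate all stored slices into $\mathcal B$ and return the right factor of its rank-$k$ truncated t-SVD.

### C. Error and memory bounds

**Theorem 4 (Upper bound).** *Let $\varepsilon\in(0,1]$ and $n_1\ge2$. For a suitable $\ell$, Algorithm 1 is a $(1+\varepsilon)$-approximation algorithm for $s$-sparse tensors that uses*
$$O\big(s\Lambda\,\varepsilon^{-2}\log^3n_1\,\log(k\rho n_1)\big)\ \text{words},\qquad \Lambda=O(k\rho^{1-1/s}).$$

**Remark 1.** Fix $\varepsilon$, and suppose that $k(\rho+1)\le n_1\le\rho^{O(1)}$ and $(\log\rho)^{\omega(1)}\le s\le\rho^{o(1)}$. By Theorems 1 and 4, $k\rho^{1-o(1)}$ bits are necessary and $k\rho^{1+o(1)}$ words are sufficient. Theorem 4 also shows that no fixed sparsity can give Theorem 1 for all $\delta$.

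Our lower bounds come from isolating families. For constant $k$ and $s$, this method loses only logarithmic factors and a change in the constant $s$.

**Theorem 5 (Reduction to scalar filters).** *Let $s\ge4$, and let $k,n_1,n_2$ be as in Theorem 1. Every $\alpha$-approximation algorithm for $s$-sparse integer tensors uses $\Omega(k\operatorname{iso}(\rho,s)/\alpha^2)$ bits. Conversely, Theorem 4 also holds with*
$$\Lambda=O\big(k^3\operatorname{iso}(\rho,s^{4k+2})\log(n_1n_2)\big).$$

### D. Extension to order-$p$ tensors ($p>3$)

For higher orders, positions and frequencies lie in $\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_p}$, and $\rho=n_3\cdots n_p$.

**Theorem 6.** *Fix $p$ and $\delta$. For every shape with $\rho$ large, the lower bound of Theorem 1 holds with sparsity $(\log\rho)^{O(p/\delta)}$ and integer entries of magnitude $\rho^{O(1)}$. Theorem 4 holds with $\Lambda=O(k\rho^{1-1/s}\log^{1/s}\rho)$.*

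### E. Comparison to t-FD and norm sampling

The projection bound in [2] has ratio $\ell/(\ell-ck)$, with a data-dependent $c\in[1,\rho]$. Summing the matrix FD bound [5] over the frequencies gives the ratio $\ell/(\ell-k)$, so $O(kn_2\rho/\varepsilon)$ words always suffice. Theorem 1 shows that randomization, polylogarithmic sparsity and a far weaker ratio, taken together, do not lower the exponent of $\rho$.

Relative error is essential here. Consider the NormSamp baseline of [2], which forms $\mathcal B$ by sampling $\ell$ slices according to their squared norms. In an $s$-sparse tensor, the squared norm of row $j$ of $\hat A_f$ is at most $s$ times that of slice $j$. Hence $E_f=\hat A_f^*\hat A_f-\hat B_f^*\hat B_f$ satisfies
$$\mathbb E\|E_f\|_F^2\le(s/\ell)\|\mathcal A\|_F^2\|\hat A_f\|_F^2.$$
The excess cost at frequency $f$ is at most $\sqrt{2k}\|E_f\|_F$. By Cauchy–Schwarz, the leading right factor $\mathcal V$ of $\mathcal B$ satisfies
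$$\mathbb E\|\mathcal A-\mathcal A*\mathcal V*\mathcal V^T\|_F^2\le\|\mathcal A-\mathcal A_k\|_F^2+\sqrt{2ks/\ell}\,\|\mathcal A\|_F^2,$$
with no dependence on $\rho$.

### F. Complexity analysis

Algorithm 1 runs in time polynomial in $n_1,n_2,\rho$ and $1/\varepsilon$. Step 2 can process one frequency at a time in $O(kn_2)$ words of scratch space.

To do so, apply FD with $2k$ rows to $C=\hat C_f$. This gives $B$ with $0\preceq C^*C-B^*B\preceq\lambda I$ [5], and therefore $\lambda'=(\|C\|_F^2-\|B_k\|_F^2)/k\in[\lambda,2\lambda]$. Thus $B^*B+\lambda'I$ is within a factor $2$ of $C^*C+\lambda I$. Using the resulting approximate scores changes $\ell$ by a constant factor.

## V. Proofs

### A. Some useful lemmas and properties

The first lemma converts an isolating family into a hard stream. The projection error sums over all frequencies, so information stored at one frequency could be hidden by the others. A final slice with four nonzero entries makes the optimal cost negligible outside one conjugate pair of frequencies.

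**Lemma 4.** *Let $\alpha\ge1$ and $s\ge4$. Suppose $(\psi_j,u_j)_{j\le n}$ is $(12\alpha)^{-2}$-isolating, and each $\psi_j$ is an integer tube with at most $s$ nonzero entries and $|\hat\psi_j(u_j)|\ge12\alpha$. Put $\Gamma=\sum_j\|\psi_j\|_1^2$ and $L=\rho^3\Gamma$. If $n_1\ge k(n+1)$ and $n_2>k$, then every $\alpha$-approximation algorithm for $s$-sparse integer tensors with entries bounded by $2L$ uses at least $kn/13$ bits.*

*Proof.* Alice holds a uniformly random $b\in\{0,1\}^{k\times n}$. For each $(i,j)$, she streams the slice with tube $b_{ij}\psi_j$ in column $i$ and zeros elsewhere. She then passes the state to Bob, who wants one bit $b_{ij}$.

Write $u=u_j$, $w=|\hat\psi_j(u)|$ and $\beta=\lfloor w/\sqrt{6\alpha}\rfloor$. Since $w\ge12\alpha$,
$$\beta\ge4,\qquad \frac{w^2}{12\alpha}<\beta^2\le\frac{w^2}{6\alpha}.$$
Let $q$ be the tube with $q(\pm1)=L$, with $q(0)$ the integer nearest to $-2L\cos(2\pi u/\rho)$, and with all other entries zero. Then $\hat q$ is real and $|\hat q(\pm u)|\le1/2$. For $f\ne\pm u$,
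$$\Big|2\cos\frac{2\pi f}\rho-2\cos\frac{2\pi u}\rho\Big|=4\Big|\sin\frac{\pi(f-u)}\rho\,\sin\frac{\pi(f+u)}\rho\Big|\ge\frac{16}{\rho^2}.$$
Consequently,
$$|\hat q(\pm u)|\le\beta/5,\qquad |\hat q(f)|\ge\rho\Gamma\quad(f\ne\pm u).\tag{1}$$

For each $i'\le k$ other than $i$, Bob streams a slice with the single entry $L$ in column $i'$ at position $0$. He then streams a *probe* slice, with $q$ in column $i$ and the entry $\beta$ in column $k+1$ at position $0$. Any remaining slices are zero.

Let $\gamma(f)=\sum_lb_{il}|\hat\psi_l(f)|^2$, so that $\gamma(f)=\gamma(-f)\le\Gamma$. At frequency $f$, consider the $k$-dimensional space spanned by Bob's rows. Only Alice's rows in column $i$ can lie outside it, and projecting onto it costs
$$\gamma(f)\,\frac{\beta^2}{\hat q(f)^2+\beta^2}.\tag{2}$$
By (1) and $\beta^2\le\Gamma$, these costs sum to at most $1$ over $f\ne\pm u$.

Let $P$ be a successful output, and put $\mu_l=|e_l^T(I-P_u)|^2=1-(P_u)_{ll}$. Since $P_u$ has rank $k$, we have $\sum_{l\le k+1}\mu_l\ge1$.

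Suppose $b_{ij}=0$. Isolation and (2) give
$$\operatorname{opt}\le2\gamma(u)+1\le3w^2/(12\alpha)^2,$$
so $\alpha\operatorname{opt}<\beta^2/4$. If $\mu_{k+1}\ge1/2$, the residual of the probe at $u$ has norm at least $\beta/\sqrt2-\beta/5\ge\beta/2$, a contradiction. Thus $\mu_{k+1}<1/2$.

Suppose $b_{ij}=1$. Using $\operatorname{span}(e_1,\dots,e_k)$ at $\pm u$ and (2) elsewhere gives $\operatorname{opt}\le2\beta^2+1\le3\beta^2$. Hence $\alpha\operatorname{opt}\le w^2/2$. As $L\ge w$, the cost of $P$ at $u$ is at least
$$w^2\sum_{l\le k}\mu_l\ge w^2(1-\mu_{k+1}).$$
Thus $\mu_{k+1}\ge1/2$.

Bob therefore recovers any chosen bit with probability at least $2/3$. By Fano's inequality, each bit has conditional entropy at most $H_2(1/3)$ given the state and the random coins. By subadditivity of entropy, the state has at least $(1-H_2(1/3))kn\ge kn/13$ bits. ∎

The next lemma is the main construction. It gives a large set in which each point is distinguished from all the others by a fixed number of low-precision tests.

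**Lemma 5.** *Fix an integer $m\ge1$, let $\rho\to\infty$, and put $R=\lceil\log\rho\rceil$. There is a set $U$ of integers in $[0,\rho/8]$ with*
$$|U|\ge\rho^{\,m/(m+2)-o(1)},$$
*and there are integers $g_0(u),\dots,g_{m-1}(u)$ for each $u\in U$, such that*
$$\max_{0\le a<m}\Big\|\frac{g_a(u)(u-u')}{\rho}\Big\|_{\mathbb T}\ge R^{-2}\qquad\text{for all }u'\in U\setminus\{u\}.$$

*Proof.* Let $h$ be the largest integer such that $N^{h+1}\le\rho$, where $N=2hR^{m+1}$. Then $h+1\le R$, and maximality gives
$$\rho<(2R^{m+2})^{h+2}.\tag{3}$$
In particular, $h\to\infty$.

*Step 1: separated digits.* Choose a maximal set $\mathcal D\subset\{0,\dots,R-1\}^h$ with pairwise distances at least $5\sqrt h$. The number of integer vectors of norm at most $5\sqrt h$ is at most
$$e^{h/2}\Big(\sum_{t\in\mathbb Z}e^{-t^2/50}\Big)^h\le\big(e^{1/2}(1+\sqrt{50\pi})\big)^h\le23^h.$$
Hence $|\mathcal D|\ge(R/23)^h$.

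*Step 2: nested spheres.* For a string $(v_0,\dots,v_{m-1})\in\mathcal D^m$, put $x_a=\sum_{b\le a}R^bv_b$ and $x_{-1}=0$. The coordinates of $x_a$ lie in $[0,R^{a+1})$, so $|x_a|^2$ takes at most $hR^{2m}$ values. There is therefore a set $X$ of strings on which each of $|x_0|,\dots,|x_{m-1}|$ is constant, with
$$|X|\ge(R/23)^{hm}(hR^{2m})^{-m}=R^{(1-o(1))hm}.$$
By (3), $|X|\ge\rho^{m/(m+2)-o(1)}$.

Take two distinct strings of $X$, marking the second with primes. Let $a$ be the largest index at which they differ, and put
$$z=x_{m-1}-x'_{m-1}=x_a-x'_a.$$
Then $\|z\|_\infty<R^{a+1}$. Both $|x_{a-1}|$ and $|x_{a-1}-x'_{a-1}|$ are at most $R^a\sqrt h$, so Step 1 gives $|z|\ge4R^a\sqrt h$. Since $|x_a|=|x'_a|$, we have $\langle x_a,z\rangle=|z|^2/2$. It follows that
$$R^a\langle v_a,z\rangle=\frac{|z|^2}2-\langle x_{a-1},z\rangle\ge|z|\Big(\frac{|z|}2-R^a\sqrt h\Big)\ge4hR^{2a}.$$
Together with the coordinate bounds, this yields
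$$4hR^a\le\langle v_a,z\rangle\le hR^{a+2}.\tag{4}$$

*Step 3: embedding in the cyclic group.* Let $\phi(x)=\sum_{i=0}^{h-1}x(i)N^i$. This linear map is injective on $\{0,\dots,R^m-1\}^h$. Moreover, $|\phi(x)|\le N^h\le\rho/N$ whenever $\|x\|_\infty<R^m$. Let $U$ consist of the integers $u=\phi(x_{m-1})$ for the strings in $X$. Then $|U|=|X|$ and $U\subset[0,\rho/8]$.

For the string of $u$, define
$$\xi_a=R^{m-1-a}\sum_{i=0}^{h-1}v_a(i)N^{-i-1},$$
and let $g_a(u)$ be the integer nearest to $\rho\xi_a$. For $u'\ne u$, take $a$ and $z$ as in Step 2. Then
$$\xi_a(u-u')=R^{m-1-a}\sum_{i,i'}v_a(i)z(i')N^{i'-i-1}.$$
The terms of this sum fall into three groups.

- Those with $i'>i$ are integers.
- Those with $i'=i$ sum to a number in $[2R^{-2},1/2]$, by (4).
- Those with $i'<i$ have total magnitude at most $hR^{m+1}/(N(N-1))\le1/N$.

Replacing $\xi_a$ by $g_a(u)/\rho$ changes the value by at most $|\phi(z)|/(2\rho)\le1/N$. Since $2/N\le R^{-2}$, the lemma follows. ∎

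The upper bound rests on the following estimate.

**Lemma 6.** *Let $T$ contain a translate of every set of at most $s$ positions. Then every $s$-sparse tensor satisfies*
$$\sum_j\max_f\tau_j(\hat A_f)\le(2k+1)|T|.$$

*Proof.* Let $G$ be an $n_2\times(2k+1)$ standard complex Gaussian matrix. Write $\Pi(M)$ for the orthogonal projector onto the column space of $M$. We first show that every matrix $A$ with $n_2$ columns satisfies
$$\tau_j(A)\le\mathbb E\,\Pi(AG)_{jj}.\tag{5}$$

Take a compact SVD $A=W\Sigma V^*$. The matrix $G'=V^*G$ has independent standard Gaussian rows $g_l$, and $\Pi(AG)=W\Pi(\Sigma G')W^*$. Changing the signs of individual rows shows that $\mathbb E\,\Pi(\Sigma G')$ is diagonal.

Fix $i$. The space $\{y:g_ly=0\text{ for }l\le k,\ l\ne i\}$ has dimension $d\ge k+1$. Choose a unit vector $y$ in it that maximizes $Z=|g_iy|^2$. Then $Z$ has a Gamma distribution of shape $d$, so $\mathbb EZ^{-1}=1/(d-1)\le1/k$.

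Put $Y=\sum_{l>k,\,l\ne i}\sigma_l^2|g_ly|^2$. The rows in this sum are independent of $(y,Z)$, so $\mathbb E[Y\mid y,Z]\le k\lambda$. Testing the projector against $\Sigma G'y$ and applying Jensen's inequality gives
$$\mathbb E\,\Pi(\Sigma G')_{ii}\ge\mathbb E\frac1{1+Y/(\sigma_i^2Z)}\ge\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$
This proves (5).

Shifting one horizontal slice along the tubes multiplies its Fourier rows by phases and changes no score. We may therefore assume that all slices are supported on positions in $T$. For every $f$, the columns of $\hat A_fG$ then lie in the span of the columns of the matrices $A^{(t)}G$, $t\in T$.

The projector $Q$ onto this span does not depend on $f$ and has rank at most $(2k+1)|T|$. By (5), $\max_f\tau_j(\hat A_f)\le\mathbb EQ_{jj}$. Summing over $j$ completes the proof. ∎

**Property 1.** *If $0<\eta'\le\eta$, an $\eta$-isolating family of size $n$ contains an $\eta'$-isolating family of size at least $n\eta'/(4\eta)$.*

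*Proof.* Keep each member independently with probability $\eta'/(2\eta)$. By Markov's inequality, a kept member satisfies the required inequality with probability at least $1/2$. Delete those that do not, and take expectations. ∎

### B. Proofs of the lower bounds

*Proof of Theorem 1.* Apply Lemma 5 with $m=\lceil2/\delta\rceil$. Since $m/(m+2)>1-\delta$, we have $|U|\ge\rho^{1-\delta}$ for large $\rho$. For $u\in U$, put $f_u=u+\lceil\rho/4\rceil$ and $g_m(u)=1$. Then
$$\|(f_u+f_{u'})/\rho\|_{\mathbb T}\ge1/8\qquad(u,u'\in U).\tag{6}$$

Let $D=R^5$ and $K(\theta)=\cos^{2D}(\pi\theta)$. This is a trigonometric polynomial of degree $D$ whose coefficients are nonnegative and sum to $1$. If $\|\theta\|_{\mathbb T}\ge R^{-2}$, then
$$0\le K(\theta)\le\exp(-4D\|\theta\|_{\mathbb T}^2)\le e^{-4R}\le\rho^{-5}.$$
Define
$$F_u(f)=\prod_{a=0}^mK\big(g_a(u)(f-f_u)/\rho\big).$$
We have $F_u(f_u)=1$. Lemma 5 gives $F_u(f_{u'})\le\rho^{-5}$ for $u'\ne u$, and (6) gives $F_u(-f_{u'})\le\rho^{-5}$ for all $u'$.

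The function $F_u(f)+F_u(-f)$ is real and even, so it is the transform of a real tube. That tube has $\ell_1$ norm at most $2$ and is supported on the symmetric set
$$\Big\{\sum_{a=0}^mt_ag_a(u):\ t_a\in\mathbb Z,\ |t_a|\le D\Big\}.$$
For large $\rho$, this set has size at most
$$s_0=(2R^5+1)^{m+1}\le(\log\rho)^{6(m+1)}\le(\log\rho)^{24/\delta}.$$

Multiply the tube by $\rho^4$ and round its entries to the nearest integers, obtaining $\psi_u$. Rounding changes each Fourier value by at most $\rho/2$. Therefore
$$|\hat\psi_u(f_u)|\ge\rho^4/2,\qquad\sum_{u'\ne u}|\hat\psi_{u'}(f_u)|^2\le\rho^3,\qquad\|\psi_u\|_1\le3\rho^4.$$
The family $(\psi_u,f_u)_{u\in U}$ satisfies the hypotheses of Lemma 4 with $\alpha=\rho$ and $\Gamma\le9\rho^9$. That lemma gives the theorem. ∎

*Proof of Theorem 2.* Start from the hard tensors $\mathcal A$ above with rank parameter $1$, two columns and $|U|+1$ slices. Their entries have magnitude less than $2^r$, where $r=O(\log\rho)$.

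Replace each column by $r$ columns holding its signed binary digits, and call the result $\mathcal A'$. This can be done slice by slice. Its sparsity is at most $rs_0=O_\delta(R^{5m+6})$, which is still at most $(\log\rho)^{24/\delta}$.

Let $S=|(1,2,\dots,2^{r-1})|$. Let $E\in\mathbb R^{2r\times2}$ be block diagonal with both blocks equal to $(1,2,\dots,2^{r-1})^T/S$. Then $E^TE=I$ and $\hat A'_fE=\hat A_f/S$.

Let $H$ have the rows $e_{l+1}^T-2e_l^T$ for consecutive columns within each block. Its kernel is the range of $E$. Also $HH^T\preceq 9I$ and $HH^T\succeq I$, since each block of $HH^T$ is tridiagonal with diagonal $5$ and off-diagonal $-2$.

Append to $\mathcal A'$ exactly $M=(|U|+1)(rs_0)^2$ copies of each row of $H$, as slices supported at position $0$. Note that $M\ge\|\hat A'_f\|_F^2$, and that the total number of slices is at most $\rho^2$ for large $\rho$. Set $k=2r-1$.

A rank-$k$ projector has the form $I-zz^*$ with $|z|=1$. Its cost at frequency $f$ is
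$$\kappa_f=|\hat A'_fz|^2+M|Hz|^2.$$
Choosing $z$ in the range of $E$ shows that the new optimum is at most $\operatorname{opt}(\mathcal A)/S^2$.

Conversely, write $z=Ey+z^\perp$ with $z^\perp$ orthogonal to that range. Since $|Hz|\ge|z^\perp|$,
$$|\hat A_fy|^2/S^2\le2|\hat A'_fz|^2+2M|z^\perp|^2\le2\kappa_f.$$
If $|y|^2\ge1/2$, the rank-one projector with kernel spanned by $y$ costs at most $4S^2\kappa_f$ on $\hat A_f$. Otherwise $\kappa_f\ge M/2$, and every rank-one projector costs at most $S^2M\le2S^2\kappa_f$.

A $(\rho/4)$-approximation for the new tensor thus yields a $\rho$-approximation for $\mathcal A$, without further access to the data. The bound of Theorem 1 applies. ∎

*Proof of Theorem 3.* Let $h$ be the largest integer with $N^{h+1}\le\rho$, where now $N=6^h$. Thus $h=\Theta(\sqrt{\log\rho})$. Take sets $H_1,\dots,H_n\subset\{0,\dots,h-1\}$ from Lemma 3.

Put $u_j=\sum_{i\in H_j}N^i$, and let $g_j$ be the integer nearest to $\frac\rho6\sum_{i\in H_j}N^{-i}$. Expanding as in Step 3 of Lemma 5 and using $6\mid N$ gives
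$$\Big\|\frac{g_ju_l}\rho-\frac{|H_j\cap H_l|}6\Big\|_{\mathbb T}\le\frac h{6(N-1)}+\frac1{2N}\le\frac hN.$$

Let $\psi_j$ be $\rho$ times the sum of the unit tubes at positions $0,g_j,\dots,5g_j$. Then $\hat\psi_j(u_l)/\rho$ is within $30\pi h/N$ of $6$ if $l=j$, and within the same distance of $0$ otherwise.

Since $n\le2^h$, the family is $O(h^218^{-h})$-isolating. Since $\log\rho=O(h^2)$, Lemma 4 applies with $\alpha=\log\rho$. The size bound in Lemma 3 finishes the proof. ∎

### C. Proofs of the upper bounds and the extension

*Proof of Theorem 4.* By Lemmas 2 and 6, the scores in every reduction sum to at most $\Lambda=O(k\rho^{1-1/s})$. Set
$$J=\lceil\log n_1\rceil,\qquad\varepsilon'=\frac\varepsilon{8J},\qquad\ell=\big\lceil C\Lambda\varepsilon'^{-2}\log(6k\rho n_1)\big\rceil.$$
There are at most $n_1$ reductions. Apply Lemma 1 to each, conditionally on the past and at every frequency, with $\zeta=1/(3\rho n_1)$. With probability at least $2/3$, every reduction preserves the cost of every family $P$ within a factor $1\pm\varepsilon'$.

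Costs add under concatenation, and no level exceeds $J$. Hence, for all $P$,
$$(1-\varepsilon')^J\operatorname{cost}(\mathcal A,P)\le\operatorname{cost}(\mathcal B,P)\le(1+\varepsilon')^J\operatorname{cost}(\mathcal A,P).$$
The minimizer for $\mathcal B$ therefore has ratio at most $e^{3J\varepsilon'}\le1+\varepsilon$ on $\mathcal A$. The algorithm stores $O(J\ell)$ slices of $O(s)$ words each. ∎

*Proof of Theorem 5.* Property 1 gives a $(12\alpha)^{-2}$-isolating family of size at least $\operatorname{iso}(\rho,s)/(576\alpha^2)$. Its defining inequalities are strict. We may thus make its nonzero entries rational and scale them to large integers. Lemma 4 then gives the lower bound.

For the converse, first consider $M$ real tubes $q_i$ with at most $s'$ nonzero entries each. Put
$$\theta_i=\max_f\frac{|\hat q_i(f)|^2}{\sum_l|\hat q_l(f)|^2},$$
where $0/0=0$. The tubes with $\theta_i\ge\theta>0$, paired with their maximizing frequencies, form a $(1/\theta)$-isolating family. By Property 1, there are at most $4\operatorname{iso}(\rho,s')/\theta$ of them. Sorting the $\theta_i$ gives
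$$\sum_i\theta_i\le4\operatorname{iso}(\rho,s')(1+\ln M).\tag{7}$$

Next, let $A$ be a matrix with $\lambda>0$. Draw a set $S$ of rows with probability proportional to $\det((AA^*/\lambda)_{S,S})$. The standard formulas for this determinantal process [17] give $\Pr[j\in S]=\tau_j(A)$ and $\Pr[i,j\in S]\le\tau_i(A)\tau_j(A)$ for $i\ne j$.

If $\tau_j(A)>0$, it follows that $\mathbb E[\,|S|\mid j\in S]\le2k+1$. By Markov's inequality, $\tau_j(A)\le2\Pr[j\in S,\ |S|\le4k+2]$. Conditioning on $|S|$ and applying the Cauchy–Binet formula yields
$$\tau_j(A)\le2\sum_{r=1}^{4k+2}\frac{\sum_{S\ni j}\sum_{S'}|\det A_{S,S'}|^2}{\sum_S\sum_{S'}|\det A_{S,S'}|^2},\tag{8}$$
where $S$ and $S'$ range over sets of $r$ rows and $r$ columns. If $\lambda=0$, then $A$ has rank at most $k$, and (8) follows by letting a positive regularizer tend to zero.

As a function of $f$, each $r\times r$ minor of $\hat A_f$ is the transform of a real tube with at most $s^r$ nonzero entries. There are at most $(n_1n_2)^r$ such minors, and each occurs in the numerator of (8) for $r$ values of $j$. Maximizing over $f$, summing over $j$ and applying (7) gives
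$$\sum_j\max_f\tau_j(\hat A_f)=O\big(k^3\operatorname{iso}(\rho,s^{4k+2})\log(n_1n_2)\big).$$
The proof of Theorem 4 now applies with this value of $\Lambda$. ∎

*Proof of Theorem 6.* Lemma 6 holds for every finite abelian group with the same proof. The second part of Lemma 2 then gives the upper bound.

For the lower bound, apply Lemma 5 in every tube mode of length $n_l\ge\log\rho$, and use $\{0\}$ in the other tube modes. The product set has size at least $\rho^{m/(m+2)-o(1)}$. Each of its points is separated from the others by at most $(p-2)m$ tests with margin at least $R^{-2}$.

Shift the set by $\lceil n_l/4\rceil$ in the longest tube mode, and use that mode for (6). The filters in the proof of Theorem 1 now have at most $pm$ factors and satisfy the same Fourier and $\ell_1$ estimates.

It remains to supply the probe in Lemma 4. Let $d(f)=\sum_{l=3}^p\sin^2(\pi f_l/n_l)$, so that $d(0)=0$ and $d(f)\ge4/\rho^2$ otherwise. The real even function
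$$\rho^5\Gamma\,d(f-u)\,d(f+u)$$
is the transform of a real even tube with at most $4p^2$ nonzero entries. Round this tube to obtain $q$. Each Fourier value changes by at most $2p^2$, while $\beta\ge\rho^3$ for large $\rho$. Thus (1) holds, and the rest of the proof of Lemma 4 is unchanged. ∎

## VI. Conclusion

The linear dependence of t-FD on the tube length cannot be improved by any fixed power, even for polylogarithmically sparse slices. For $(\log\rho)^{\omega(1)}\le s\le\rho^{o(1)}$ and streams as in Remark 1, the optimal memory is $k\rho^{1\pm o(1)}$, up to the usual distinction between bits and words. These are asymptotic worst-case statements, and we have not optimized their constants. We have not determined the optimal dependence on $\varepsilon$, nor closed the gap between Theorems 3 and 4 at constant sparsity. Theorem 5 reduces the latter question to the growth of the isolation number.
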